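# Order-Optimal Position Tracking for Axisymmetric Quadrotors Under Small Force Disturbances: The Limits Set by Rotor Lag and Aerodynamic Friction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper determines, up to constant factors, the smallest steady-state position error that a causal controller can guarantee for a quadrotor with bounded rotor speeds, rotor lag, rotor gyroscopic torques, and quadratic rotational friction. The airframe is axisymmetric, with its largest moment of inertia about the thrust axis. The model is known, the heading is free, and there is no torque disturbance. The uncertain force per unit mass has rate at most $L$ and magnitude at most $D$, where $D$ is below a vehicle-dependent threshold. For a motor time constant $\epsilon$ and a friction coefficient $\kappa$ in $(0,1]$, the optimal error is of order

$$\min\left\{D^2+D^{5/3}\epsilon^{2/3},\ \ L^4+L^{5/2}\epsilon^{3/2},\ \ D^{1/2}\kappa+D^{5/4}\epsilon^{3/2}\kappa^{1/4}+D^2\epsilon^2\right\},$$

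uniformly in all four parameters. A tilting controller attains the first two entries. A controller that rotates the thrust axis around a cone attains the third. The lower bound holds for every admissible input, even when the disturbance is known in advance.

## I. INTRODUCTION

Quadrotors used for inspection, docking, and delivery must hold their position in unsteady air. Controllers based on the robust integral of the sign of the error (RISE) reject smooth matched disturbances with a continuous input [2]. Later results add exponential convergence [3], output feedback [4], and prescribed transients [5].

Johnston, Arrafi, Kidambi, and Tiwari [1] propose an adaptive modified RISE law for a quadrotor with gyroscopic torques, rotor dynamics, and aerodynamic friction. They seek asymptotic tracking for references with bounded jerk and disturbances with bounded rate. Their analysis treats the thrust vector as a free input of the position loop and imposes no limit on rotor speed. On the vehicle itself, a lateral force requires a rotation of the airframe, which is driven by bounded, lagging rotors. This leaves open how accurate any controller can be, and which physical effect sets the limit.

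Differential flatness describes the smooth trajectories that can be flown exactly [6], [7], and it has been combined with disturbance estimation in accurate flight controllers [8]. Error bounds for particular feedback laws are given in [9], and practical tracking with a pivoted unidirectional actuator is studied in [10]. Oscillatory inputs allow underactuated systems to approximate infeasible paths, at the price of large input amplitudes [11], [12]. Spinning flight [13] and steering by thrust pulses synchronized with the rotation [14] are also established. None of these works gives matching upper and lower bounds over all controllers.

For the vehicle and disturbances specified in Assumptions 1–3, the contributions are as follows:

1) The minimax tracking error is determined up to constants that do not depend on the disturbance size, disturbance rate, rotor lag, or friction. Seven different power laws occur.
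2) The lower bound holds for the nonlinear model, for all initial states and all inputs, including inputs with unlimited preview. In particular, asymptotic tracking cannot be guaranteed.
3) Two causal controllers together attain the bound. Sustained fast rotation is shown to be necessary for improving on the order achieved by tilting.

The proof uses classical tools: interpolation of Landau–Kolmogorov type, saturated control of integrators in the spirit of [15], and the guiding-center idea of averaging theory [16].

Section II describes the model, and Section III develops the controllers. Section IV states and proves the main theorem. Section V compares the regimes, and Section VI concludes the paper.

## II. MATHEMATICAL MODEL

### A. QUADROTOR DYNAMICS

Let $P$ be the position, $R\in SO(3)$ the attitude, $b=Re_3$ the thrust axis, and $\Omega$ the body angular velocity. The dynamics are

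$$\ddot P=Tb-ge_3+d(t),\qquad \dot R=R\,\Omega^\times, \tag{1a}$$

$$I\dot\Omega+\dot h e_3=-\Omega\times(I\Omega+he_3)+\tau-\kappa\|\Omega\|A\Omega. \tag{1b}$$

Here $d$ collects the external forces per unit mass, including translational drag. The last term of (1b) is the aerodynamic friction. The specific thrust, rotor momentum, and torque are

$$T=\frac{K_T}{m}\sum_{i=1}^4\omega_i^2,\qquad h=I_r\sum_{i=1}^4(-1)^i\omega_i,\qquad 
\tau=\begin{bmatrix}lK_T(\omega_4^2-\omega_2^2)\\ lK_T(\omega_3^2-\omega_1^2)\\ K_D(\omega_1^2-\omega_2^2+\omega_3^2-\omega_4^2)\end{bmatrix}. \tag{2}$$

The model follows [1], with the quadratic friction written in dissipative form and the rotor reaction torque $\dot he_3$ included.

### B. ACTUATOR DYNAMICS

The rotor speeds start in $[0,\bar\omega]$ and obey

$$\epsilon\dot\omega_i=\omega_{ci}-\omega_i,\qquad \epsilon=I_r/k_\tau. \tag{3}$$

An input is *admissible* if each command $\omega_{ci}$ is measurable with values in $[0,\bar\omega]$.

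The *fixed data* are $m,g,I,A,l,K_T,K_D,k_\tau,\bar\omega$. The parameters $\epsilon,\kappa$ range over $(0,1]$. Positive constants $c,C$ may change from line to line. They depend only on the fixed data, as do the constants implied by $O(\cdot)$ and $\asymp$. Every admissible input gives

$$T+\|\tau\|+|h|+|\dot h|\le C,\qquad |\dot T|+\|\dot\tau\|\le C/\epsilon. \tag{4}$$

### C. UNCERTAIN QUADROTOR MODEL

For a reference $P_d$, the error $\xi=P-P_d$ satisfies

$$\ddot\xi=Tb-F,\qquad F=ge_3+w,\qquad w=\ddot P_d-d. \tag{5}$$

Thus the reference and the disturbance enter only through $w$.

*Assumption 1:* The airframe is axisymmetric, with its largest moment about the thrust axis. After (1b) is divided by the transverse moment, $I=\mathrm{diag}(1,1,J)$ with $J>1$, and $A=\mathrm{diag}(A_1,A_1,A_3)$ is positive definite. Moreover, $4K_T\bar\omega^2>mg$.

Define

$$\ell=R(I\Omega+he_3),\quad j=b\times\dot b,\quad r=J\Omega_3+h,\quad \varpi=r-\Omega_3,\quad \gamma=\kappa A_1\|\Omega\|,$$

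and the complex quantities $p=\Omega_1+\mathrm i\Omega_2$ and $\tau_\perp=\tau_1+\mathrm i\tau_2$. Then $\|\dot b\|=\|j\|=|p|$, and (1) yields the exact equations

$$\dot b=\ell\times b,\qquad \dot\ell=R(\tau-\kappa\|\Omega\|A\Omega),\qquad \ell=j+rb, \tag{6a}$$

$$\dot p=(\mathrm i\varpi-\gamma)p+\tau_\perp,\qquad \dot r=\tau_3-\kappa A_3\|\Omega\|\Omega_3. \tag{6b}$$

## III. CONTROL MODEL

The control objective is to minimize the worst-case steady-state error

$$\mathcal E=\inf_{\text{causal controllers}}\ \sup_{w,\ \xi(0),\ \dot\xi(0)}\ \limsup_{t\to\infty}\|\xi(t)\| \tag{7}$$

with admissible inputs, under the following assumptions.

*Assumption 2:* The signal $w$ satisfies $\|w\|\le D$ and is $L$-Lipschitz, where $0<D\le\min\{g,1/2\}$ and $0<L\le\infty$. For $L=\infty$ it need only be measurable.

*Assumption 3:* The controller knows the model and the bounds $D,L$, and it measures $\xi,\dot\xi,R,\Omega,\omega$. Initially $b=e_3$, $\Omega=0$, and the rotors turn at hover speed. The initial errors $\xi(0),\dot\xi(0)$ are arbitrary.

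Assumption 2 is the quantitative form of the bounded-jerk and bounded-rate hypotheses of [1].

Two error scales are needed. Let

$$q(N)=\frac1{N^2(1+N\epsilon)},$$

which is the order of the tilt that the rotors can force at frequency $N$ in a non-spinning airframe. Define $\nu$, $a$, and $H$ by

$$a=\min\{D,L/\nu\}=q(\nu),\qquad H=a/\nu^2. \tag{8}$$

There is a unique such $\nu$, because $\min\{D,L/N\}/q(N)$ increases from $0$ to $\infty$. Since $D\le1/2$ and $\epsilon\le1$,

$$\nu\ge1,\qquad D\ge a\ge\frac1{2\nu^3},\qquad q(N)\le \frac{a\nu^2}{N^2}\quad(N\ge\nu). \tag{9}$$

The second scale is

$$S=\sqrt D\,\lambda^2+D\epsilon\lambda,\qquad \lambda=\sqrt\kappa+D\epsilon+(\kappa D\epsilon^2)^{1/4}. \tag{10}$$

Fix a nonnegative $\varphi_0\in C_c^\infty(0,1)$ with integral one. The *weight* on an interval of length $\Delta$ is the translated and rescaled copy $\varphi$ of $\varphi_0$ with $\int\varphi=1$. It satisfies $\int|\varphi^{(i)}|\le C\Delta^{-i}$ for $i\le4$.

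### A. OPEN-LOOP ERROR SYSTEM

#### 1) Position Loop

Both controllers reduce the position error to a system without parameters.

*Lemma 1:* Let $B(s)$ be either the $3\times3$ identity matrix or the column $(\cos s,\sin s,1)^T$. For

$$z''=B(s)v+\tilde w,\qquad \|\tilde w\|\le1, \tag{11}$$

there is a causal law such that $\limsup\|z\|\le C$ from every initial state. The input $v$ is smooth and vanishes near $s=0$. It and its first three derivatives are bounded by $C$.

*Proof:* The six rows of $B(s)$ and $sB(s)$ are linearly independent functions on $(0,2\pi)$. Hence a fixed linear map assigns to each $(u_0,u_1)\in\mathbb R^6$ an input in $C_c^\infty(0,2\pi)$ that adds $u_0$ to $z(2\pi)$ and $u_1$ to $z'(2\pi)$. The contributions of $\tilde w$ to these two vectors have norms below $20$ and $7$.

Let $z_k,z_k'$ be the state at $s=2\pi k$. During the next period use

$$u_0=-\mathrm{sat}(z_k+2\pi z_k'),\qquad u_1=-\mathrm{sat}(z_k'),$$

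where sat is the projection onto the ball of radius $100$. Then $\|z_{k+1}'\|\le\max\{\|z_k'\|-100,0\}+7$, so eventually $\|z'_k\|\le7$. From then on, $\|z_{k+1}\|\le\max\{\|z_k\|-56,0\}+20$, so eventually $\|z_k\|\le20$. The bounds on $v$, and on $z$ between samples, follow. ∎

#### 2) Attitude Loop

A *plan* is a smooth triple $(T,b,\ell)$ that satisfies $\dot b=\ell\times b$ and equals $(g,e_3,0)$ near $t=0$.

*Lemma 2:* There is $\rho>0$, depending only on the fixed data, with the following property. Suppose that a plan satisfies, with $\Sigma=1+\|\ell\|$,

$$|T-g|+\|\dot\ell\|+\kappa\|\ell\|^2+\epsilon\left(|\dot T|+\|\ddot\ell\|+\Sigma\|\dot\ell\|+\kappa\Sigma^2\|\dot b\|\right)\le\rho. \tag{12}$$

Then an admissible input produces the plan exactly. At each time this input depends only on $R$ and the current values of $T,\dot T,\ell,\dot\ell,\ddot\ell$.

*Proof:* Near hover, (2) makes $\omega$ a smooth function of $(T,\tau)$. Thus $h=\epsilon\eta(T,\tau)$, where $\eta$ is a fixed smooth function with $\eta(T,0)=0$. By (6a), the required torque solves

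$$\tau=R^T\dot\ell+\kappa\|\Omega\|A\Omega,\qquad \Omega=I^{-1}\left(R^T\ell-\epsilon\eta(T,\tau)e_3\right). \tag{13}$$

For small $\rho$, the right side maps a ball $\|\tau\|\le C\rho$ into itself. It is a contraction there, because $\kappa\|\Omega\|\le C\sqrt\rho$. Its fixed point is a $C^1$ function of $R$ and $t$. Solving $\dot R=R\Omega^\times$ gives $\frac d{dt}Re_3=\ell\times Re_3$, so $Re_3=b$.

We have $\|\frac d{dt}R^T\ell\|\le|\varpi||p|+\|\dot\ell\|\le C\Sigma\|\dot b\|+\|\dot\ell\|$. Differentiating (13) and using (12) therefore gives $\epsilon\|\dot\tau\|\le C\rho$. The command $\omega_c=\omega+\epsilon\dot\omega$ is thus within $C\rho$ of the hover speed, and it is admissible for small $\rho$. ∎

### B. CLOSED-LOOP ERROR SYSTEM

In this subsection $\delta>0$ is a small constant and $D\le D_0\le\delta^2$. Both $\delta$ and $D_0$ are chosen from the fixed data alone.

#### 1) Tilting Law

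Let $N=\delta\nu$ and $\alpha=\min\{2D,L/N\}$, so that $\alpha\le2a/\delta$. For $t\ge1/N$, define the estimate

$$\hat w(t)=\int_0^1\varphi_0(s)\,w(t-s/N)\,ds.$$

By (5) and an integration by parts, $\hat w$ and its derivatives can be computed from past measurements. They satisfy $\|\hat w\|\le D$, $\|\hat w-w\|\le\alpha$, and $\|\hat w^{(i)}\|\le C\alpha N^i$ for $i=1,2,3$.

Let $\zeta$ rise smoothly from $0$ on $[0,1/N]$ to $1$ on $[t_1,\infty)$, slowly enough that $D|\zeta^{(i)}|\le\alpha N^i$ for $i=1,2,3$. Take $v$ from Lemma 1 with $B$ the identity, extended by zero to negative times. The plan is

$$G=ge_3+\zeta\hat w+\alpha v(N(t-t_1)),\qquad T=\|G\|,\quad b=G/T,\quad \ell=b\times\dot b. \tag{14}$$

For small $D_0$, we have $\|G-ge_3\|\le CD\le g/2$. Hence $|T^{(i)}|+\|b^{(i)}\|\le C\alpha N^i$ for $i=1,2,3$. By (8) and (9),

$$\alpha N\le2/\nu\le CD_0^{1/3},\qquad \alpha N^2\le2\delta,\qquad \epsilon\alpha N^3\le2\delta^2.$$

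Thus (12) holds when $\delta$ and $D_0$ are small. For $t\ge t_1$, the variable $z=N^2\xi/\alpha$ satisfies (11) in the time $s=N(t-t_1)$. Therefore

$$\limsup\|\xi\|\le C\alpha/N^2\le CH. \tag{15}$$

#### 2) Coning Law

Choose the rotation rate $N$, cone angle $\vartheta$, and modulation depth $\mu$ as

$$N=\delta^2/\lambda,\qquad \sin\vartheta=\sqrt D+DN\epsilon/\delta,\qquad \mu=D/\sin\vartheta. \tag{16}$$

Then $\sin\vartheta\le2\delta$ and $\mu\le\min\{\sqrt D,\delta/(N\epsilon)\}$. Also $\kappa N^2\le\delta^4$ and $\kappa D\epsilon^2N^4\le\delta^8$, which give

$$\epsilon\kappa N^3\sin\vartheta\le\delta^6+\delta^7. \tag{17}$$

The plan first tilts $b$ through the angle $\vartheta$, from rest to rest, with $\ell=b\times\dot b$. It then raises $\ell$ from $0$ to $Ne_3$ along the vertical and raises $T$ to $g/\cos\vartheta$. After a suitable time $t_1$, with $s=N(t-t_1)$, it is

$$\ell=Ne_3,\qquad b=QB(s),\qquad T=\frac g{\cos\vartheta}+\mu v(s). \tag{18}$$

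Here $Q=\mathrm{diag}(\sin\vartheta,\sin\vartheta,\cos\vartheta)$, $B(s)=(\cos s,\sin s,1)^T$, and $v$ comes from Lemma 1.

Along (18), the last term in (12) is $\epsilon\kappa(1+N)^2N\sin\vartheta$. It is $O(\delta)$, directly if $N\le1$ and by (17) otherwise. The other terms are $O(\delta)$ or zero. The same bounds hold during start-up if it is performed slowly enough. Thus Lemma 2 applies for small $\delta$.

The variable

$$z=N^2(\mu Q)^{-1}\left[\xi+\frac{g\tan\vartheta}{N^2}(\cos s,\sin s,0)^T\right]$$

satisfies (11) with $\tilde w=-(\mu Q)^{-1}w$. Therefore

$$\limsup\|\xi\|\le C(\mu+\sin\vartheta)/N^2\le CS. \tag{19}$$

## IV. PERFORMANCE ANALYSIS

The proof of Theorem 1 uses one disturbance and two lemmas that hold for arbitrary admissible inputs. Write $\sigma=1+\|\Omega\|$.

*Definition 1 (Staircase):* Let $M=\lfloor D/a\rfloor$, so that $D/2\le Ma\le D$. *Step* $k$ is the interval $[2k/\nu,(2k+2)/\nu]$, and its first half is *plateau* $k$. On successive plateaus, the staircase $w$ equals $ae_1$ times

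$$0,1,\dots,M,M-1,\dots,1,$$

repeated periodically. It is interpolated linearly between plateaus. Its slope is at most $a\nu\le L$, so it satisfies Assumption 2.

*Lemma 3:* On every trajectory, after a finite time,

$$\kappa\sigma^2+\gamma\sigma+\|\dot\ell\|+|\dot r|+|\dot\Omega_3|+\left|\tfrac d{dt}|p|\right|+|\dot\sigma|\le C, \tag{20}$$

$$\|\ddot b\|\le C(\sigma\|\dot b\|+1),\qquad \|\dddot b\|\le C\left(\sigma\|\ddot b\|+\sigma^2\|\dot b\|+1/\epsilon\right). \tag{21}$$

*Proof:* By (1b) and (4), $\frac d{dt}\Omega^TI\Omega\le C\|\Omega\|-c\kappa\|\Omega\|^3$. Hence eventually $\kappa\sigma^2\le C$, and (6) gives the rest of (20). In particular, $\dot\varpi$ and $\dot\gamma$ are bounded by $C$. Equation (6b) then gives

$$|\dot p|\le C(\sigma|p|+1),\qquad |\ddot p|\le C(\sigma|\dot p|+|p|+1/\epsilon).$$

Differentiating $\dot b=R(\Omega\times e_3)$ gives

$$\big|\|\ddot b\|-|\dot p|\big|\le\sigma|p|,\qquad \|\dddot b\|\le|\ddot p|+C(\sigma|\dot p|+\sigma^2|p|).$$

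Together these imply (21). ∎

If $\|\xi\|\le E$ on an interval of length $\Delta$, its weight satisfies

$$\int\varphi\,(Tb-F)=\int\ddot\varphi\,\xi=O(E/\Delta^2). \tag{22}$$

*Lemma 4:* Suppose that (21), $\|\xi\|\le E$, and $\sigma\le N$ hold on $\mathcal J=[t_0-1/N,t_0+1/N]$. Suppose also that $F$ is constant on the first half of $\mathcal J$, with $\|F\|\ge g$. Let $\beta$ be the component of $b$ orthogonal to this constant vector. Then, on all of $\mathcal J$,

$$\|\beta\|+\frac{\|\dot b\|}N+\frac{\|\ddot b\|}{N^2}\le C\min\{1,\ EN^2+q(N)\}. \tag{23}$$

*Proof:* The left side is at most $C$ by (21). Put $\Delta=\delta_1/N$, where $\delta_1\le1/5$ is a small constant. We may assume $E/\Delta^2\le\delta_1$, since otherwise $EN^2\ge\delta_1^3$ and (23) already holds.

Divide $\mathcal J_0=[t_0-5\Delta,t_0]$ into five equal parts. On each part, (22) gives $\int\varphi T\ge g/2$ and $\int\varphi T\beta=O(E/\Delta^2)$. Because $\varphi T\ge0$, each coordinate of $\beta$ is $O(E/\Delta^2)$ at some point of each part.

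In particular, $\|\beta\|\le C\delta_1\le1/2$ on $\mathcal J_0$. Since $\|b\|=1$, it follows that $\|\dot b\|\le C\|\dot\beta\|$ and $\|\ddot b\|\le C(\|\ddot\beta\|+N\|\dot\beta\|)$ there.

Let $Y=\sup_{\mathcal J_0}(\|\beta\|+\Delta\|\dot b\|+\Delta^2\|\ddot b\|)$. Interpolate each coordinate of $\beta$ at two, or at all three, of the points in the first, third, and fifth parts. This gives

$$Y\le C\left(E/\Delta^2+\Delta^i\sup_{\mathcal J_0}\|b^{(i)}\|\right),\qquad i=2,3,$$

with $C$ independent of $\delta_1$. By (21),

$$Y\le C\left(E/\Delta^2+\delta_1Y+\min\{\Delta^2,\Delta^3/\epsilon\}\right).$$

Fix $\delta_1$ small enough to absorb the middle term. This proves (23) on $\mathcal J_0$. Gronwall's inequality extends it to $\mathcal J$, using the first bound in (21) if $N\epsilon\le1$ and the second otherwise. ∎

*Theorem 1:* Under Assumptions 1–3, there are $D_0,c,C>0$, depending only on the fixed data, such that

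$$c\,\mathcal M\le\mathcal E\le C\,\mathcal M$$

for all $\epsilon,\kappa\in(0,1]$, $D\in(0,D_0]$, and $L\in(0,\infty]$, where

$$\mathcal M=\min\left\{D^2+D^{5/3}\epsilon^{2/3},\ \ L^4+L^{5/2}\epsilon^{3/2},\ \ D^{1/2}\kappa+D^{5/4}\epsilon^{3/2}\kappa^{1/4}+D^2\epsilon^2\right\}. \tag{24}$$

Moreover, under the staircase of Definition 1, every admissible input and every initial state give $\limsup\|\xi\|\ge c\,\mathcal M$.

*Proof:* We first show that $\mathcal M\asymp\min\{H,S\}$. Define $\nu_D,\nu_L$ by $q(\nu_D)=D$ and $\nu_Lq(\nu_L)=L$, omitting $\nu_L$ if $L=\infty$. Then

$$1/\nu_D\asymp D^{1/2}+(D\epsilon)^{1/3},\qquad 1/\nu_L\asymp L+(L\epsilon)^{1/2}.$$

Since $\nu=\max\{\nu_D,\nu_L\}$, we have $H=\min\{D/\nu_D^2,L/\nu_L^3\}$. This gives the first two entries of (24).

Expanding (10) gives the third entry and the additional terms $D^{5/2}\epsilon^2$ and $D\epsilon\kappa^{1/2}$. The former is at most $D^2\epsilon^2$. The latter equals $(D^{1/2}\kappa)^{1/3}(D^{5/4}\epsilon^{3/2}\kappa^{1/4})^{2/3}$. Both can therefore be dropped. The upper bound now follows from (15) and (19).

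Suppose that the last assertion fails. Then there is a sequence of parameter values, and of trajectories under the staircase, with

$$\limsup\|\xi\|<E,\qquad E/\min\{H,S\}\to0.$$

Discard finitely many periods from each trajectory, so that $\|\xi\|\le E$, (20), and (21) hold for all $t\ge0$. Below, limits and $o(\cdot)$ refer to this sequence and are uniform in $t$ and $k$. In particular, $E\nu^2=o(a)$.

On plateau $k$, let $F_k$ be the value of $F$, let $f_k=F_k/\|F_k\|$, and let $\Pi$ be the projection orthogonal to $f_k$. Put $\beta=\Pi b$.

**Part 1: The vehicle must rotate fast.** We show that $\inf_t\sigma/\nu\to\infty$.

Otherwise, by (20), there are a constant $K$ and a subsequence in which some step has $\sigma\le K\nu$ throughout. We may enlarge $K$. Apply Lemma 4 with $N=K\nu$ and with $t_0$ the end of the plateau of that step.

On $[t_0,t_0+1/N]$ we have $\Pi F=\pm a\nu(t-t_0)\Pi e_1$, and $\|\Pi e_1\|\ge1/\sqrt2$. Projecting (22) on this interval and using (23) and (9) gives

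$$a/K\le C\left(EN^2+q(N)\right)\le o(a)+Ca/K^2,$$

with $C$ independent of $K$. This is impossible for large $K$.

Let $\sigma_k$ be the maximum of $\sigma$ on step $k$. By (20), $\sigma/\sigma_k\to1$ on that step. Define

$$\theta_k=\sup_{\text{plateau }k}\left(\|\beta\|+\frac{\|\dot b\|}{\sigma_k}+\frac{\|\ddot b\|}{\sigma_k^2}\right),\qquad \Theta_k=E\sigma_k^2+q(\sigma_k).$$

Lemma 4 with $N=\sigma_k$, together with (9) and (20), gives

$$\theta_k\le C\min\{1,\Theta_k\},\qquad q(\sigma_k)=o(a),\qquad |p|\le\sigma_k\theta_k+C/\nu\ \text{ on step }k. \tag{25}$$

Thus $\theta_k/\sigma_k^2=o(a/\nu^2)$. Using $\theta_k\le C$ and $\nu^{-3}\le2a$, we obtain

$$\frac{\theta_k}{\sigma_k\nu}\le\frac C\nu\left(\frac{\theta_k}{\sigma_k^2}\right)^{1/2}=o(a),\qquad \min\{\theta_k^2,\sigma_k^{-2}\}\le\left(\frac{\theta_k}{\sigma_k^2}\right)^{2/3}=o(a). \tag{26}$$

If $\nu\epsilon>1$, then $(\nu^2\epsilon)^{-2}\le(\nu^3\epsilon)^{-1}\le2a$, and so

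$$\min\left\{\frac{\theta_k}{\sigma_k\epsilon},\ \sigma_k^{-2}\right\}\le\left(\frac{\theta_k}{\sigma_k^2\epsilon}\right)^{2/3}=o(a). \tag{27}$$

Also, $\|b-f_k\|\le C\theta_k$ on the plateau. This is immediate if $\theta_k\ge1/2$. Otherwise $f_k\cdot b$ has constant sign there, and (22) shows that the sign is positive.

From now on, $\varphi$ denotes the weight on plateau $k$.

**Part 2: A fixed fraction of the rotation is axial.** There is a constant $K_0$ such that

$$\theta_k\le1/4\ \text{ or }\ \sigma_k\epsilon\ge K_0\quad\Longrightarrow\quad |r|,\ |\Omega_3|,\ |\varpi|\ge c\,\sigma_k\ \text{ on step }k. \tag{28}$$

Since $r=J\Omega_3+O(1)$ and $J>1$, it suffices to bound one of the three quantities. If $\theta_k\le1/4$, the bound on $|p|$ in (25) gives $|\Omega_3|\ge\sigma_k/2$.

For the other case, (6a) gives

$$b=\frac{r\ell+\dot b\times\ell}{\|\ell\|^2},\qquad \|\ell\|\asymp\sigma_k.$$

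Multiply by $\varphi T$, integrate the second term by parts, and use (22). The result is

$$g-o(1)\le C\left(\frac{\sup|r|}{\sigma_k}+\frac\nu{\sigma_k}+\frac1{\sigma_k\epsilon}\right),$$

where the supremum is over the plateau. For large $K_0$ this gives $\sup|r|\ge c\sigma_k$. Since $r$ varies by $O(1/\nu)$ on the step, (28) follows.

**Part 3: The lateral force from thrust modulation is limited.** We show that

$$\frac1{\sigma_k}\left\|\int\varphi T\dot\beta\right\|\le C\min\left\{\frac{\theta_k}{\sigma_k\epsilon},\ \Theta_k^2\right\}+o(a). \tag{29}$$

On the plateau $T\beta=\Pi\ddot\xi$, so $\int\varphi^{(i)}T\beta=O(E\nu^{i+2})$ for $i=0,1,2$. Integrating by parts and using $|\dot T|\le C/\epsilon$ gives

$$\sigma_k^{-i}\left\|\int\varphi T\beta^{(i)}\right\|\le\frac{C\theta_k}{\sigma_k\epsilon}+o(a),\qquad i=1,2. \tag{30}$$

This proves the first bound in (29).

For the second, put $U=\frac d{dt}(\varphi\beta)$, so that $\int U=0$ and $\int\|U\|\le C\sigma_k$. By (5),

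$$T-\|F_k\|=f_k\cdot\ddot\xi+T(1-f_k\cdot b)=f_k\cdot\ddot\xi+O(\theta_k^2).$$

Hence

$$\int\varphi T\dot\beta=\int(f_k\cdot\ddot\xi)\,U+O(\sigma_k\theta_k^2+E\nu^3). \tag{31}$$

If $\sigma_k\epsilon>1$, then (21) gives $\int\|\ddot U\|\le C(\sigma_k^3\theta_k+1/\epsilon)\le C\sigma_k^3\Theta_k$. Two integrations by parts bound the integral on the right of (31) by $CE\sigma_k^3\Theta_k\le C\sigma_k\Theta_k^2$.

If $\sigma_k\epsilon\le1$, write $\dot U=\varphi\,\Pi(\dot\ell\times b)+U_1$, where

$$U_1=\varphi\,\Pi(\ell\times\dot b)+2\dot\varphi\dot\beta+\ddot\varphi\beta,\qquad \int\|\dot U_1\|\le C\sigma_k^3\theta_k.$$

The same integral is then at most $C(\sup\|\dot\xi\|+E\sigma_k^3\theta_k)$. Since $\|\ddot\xi\|\le C$, Taylor's formula gives $\|\dot\xi\|\le2E\sigma_k+C/\sigma_k$. In this case $\sigma_k^{-2}\le2q(\sigma_k)=o(a)$, so (29) follows again.

**Part 4: Thrust modulation is necessary.** There is $c_1>0$ such that, for all sufficiently late members of the sequence, every period of the staircase contains a plateau with

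$$\theta_k\ge c_1D\sigma_k\epsilon\qquad\text{and}\qquad\Theta_k^2\ge c_1D. \tag{32}$$

Suppose not. Along a subsequence, there is then a period on which the minimum in (29) is $o(D)$ for every $k$. If $\sigma_k\epsilon<K_0$, this forces $\theta_k=o(1)$. Thus (28) applies throughout the period. We construct a vector that barely moves during the period and yet stays aligned with every $f_k$.

Let $x=R(\tau_1,\tau_2,0)^T$ and $y=b\times x$. From (6), (4), and $\dot R=R\Omega^\times$,

$$\tfrac d{dt}j+r\dot b=x-\gamma j,\qquad \dot y=-\Omega_3x+O(|p|+1/\epsilon). \tag{33}$$

Set $\chi=1$ if $\nu\epsilon>1$, and $\chi=0$ otherwise. Define the guiding center

$$n=b+\frac jr+\chi\frac y{r\Omega_3}.$$

Then $n\cdot b=1$, so $1\le\|n\|\le C$.

If $\chi=0$, then (20) and (33) give $\dot n=O(1/\sigma)$, while $a\ge1/(2\nu^2)$. If $\chi=1$, the two terms $\pm x/r$ in $\dot n$ cancel, and

$$\dot n=O\left(\frac{|p|}{\sigma^2}+\frac1{\sigma^2\epsilon}\right),\qquad a\ge\frac1{2\nu^3\epsilon}.$$

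In either case, Part 1, (25), and (26) show that $n$ changes by $o(a)$ on each step. It therefore changes by $o(Ma)=o(D)$ over the period.

Next consider the identity

$$\Pi(n\times b)=\frac{\dot\beta}r+\chi\frac{\Pi x}{r\Omega_3}. \tag{34}$$

Multiply it by $\varphi T$ and integrate over plateau $k$. By (22), the left side becomes $n_k\times F_k+o(a)$, where $n_k$ is the value of $n$ at the start of the plateau.

By (33), both terms on the right of (34) are $O(\theta_k)$. Freezing $r$ and $\Omega_3$ at their initial values therefore costs $O(\theta_k/(\sigma_k\nu))=o(a)$. The first term then contributes $o(D)$, by (29).

For the second term, assume $\chi=1$. Equation (33) reads $x=b\times\ddot b+r\dot b+\gamma j$. With $r_k$ the frozen value of $r$,

$$\Pi x=f_k\times\ddot\beta+r_k\dot\beta+O\left(\sigma_k^2\theta_k^2+\sigma_k\theta_k/\nu\right).$$

Combining this with (30) and (26), and alternatively using $\|x\|\le C$, gives

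$$\sigma_k^{-2}\left\|\int\varphi T\,\Pi x\right\|\le C\min\left\{\frac{\theta_k}{\sigma_k\epsilon}+\theta_k^2,\ \sigma_k^{-2}\right\}+o(a).$$

By (26) and (27), this is $o(a)$.

Consequently $\|n_k\times f_k\|=o(D)$ on every plateau of the period. Since $\|n\|\ge1$ and $n$ changes by $o(D)$, any two of the directions $f_k$ have cross product $o(D)$. For the bottom and top plateaus, however, this cross product has norm

$$\frac{Ma}{\sqrt{g^2+M^2a^2}}\ge cD.$$

This contradiction proves (32). Constants in the rest of the proof may depend on $c_1$.

**Part 5: The required coning cannot be sustained.** On a plateau satisfying (32), the bounds (25) give $\Theta_k\ge c(\sqrt D+D\sigma_k\epsilon)$. Since $q(\sigma_k)=o(D)$,

$$E\ge c\left(\sqrt D\,\sigma_k^{-2}+D\epsilon\,\sigma_k^{-1}\right).$$

Comparison with $E=o(S)$ shows that $\lambda\sigma_k\to\infty$ on these plateaus.

On the other hand, $\sqrt\kappa\,\sigma_k\le C$ by (20), and $D\epsilon\sigma_k\le C$ by (25) and (32). The last term of $\lambda$ must therefore dominate. With $\sigma_*=(\kappa D\epsilon^2)^{-1/4}$, we obtain

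$$\sigma_k/\sigma_*\to\infty,\qquad \lambda\sigma_*\to1,\qquad D\epsilon^2\sigma_*^2=\frac1{\kappa\sigma_*^2}\to\infty. \tag{35}$$

In particular, $\epsilon\sigma_*\to\infty$ and $E\le S\le CD\epsilon/\sigma_*$.

We claim that

$$\limsup_{t\to\infty}|p|\le Cp_*,\qquad p_*=D\epsilon\sigma_*^2+1/\nu. \tag{36}$$

By (25), $|p|\le C(E\sigma^3+1/\nu)$ at all times. Hence $|p|\le Cp_*$ whenever $\sigma\le\sigma_*$.

Whenever $\sigma\ge\sigma_*$, (28) applies. Define $\tilde p=p+\tau_\perp/(\mathrm i\varpi)$, which differs from $p$ by $O(1/\nu)$. By (6b), (4), and (20),

$$\dot{\tilde p}=(\mathrm i\varpi-\gamma)\tilde p+\frac{\gamma\tau_\perp}{\mathrm i\varpi}+\frac d{dt}\frac{\tau_\perp}{\mathrm i\varpi},\qquad\text{so}\qquad \frac d{dt}|\tilde p|\le-c\kappa\sigma_*|\tilde p|+\frac C{\sigma_*\epsilon}.$$

The equilibrium of this inequality is of order $1/(\kappa\sigma_*^2\epsilon)=D\epsilon\sigma_*^2$. Thus $|p|\le Cp_*$ throughout every excursion above $\sigma_*$ that begins at $\sigma=\sigma_*$. If $\sigma>\sigma_*$ at all times, the same bound holds in the limit. This proves (36).

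Now take a plateau satisfying (32), late enough that $|p|\le Cp_*$ on it. By (20) and (28), the vector $b=(\ell-j)/r$ varies there by at most $Cp_*/\sigma_k$. The $\varphi T$-weighted mean of $\beta$ is $O(E\nu^2)$. Together with the first bound in (21), this gives

$$c_1D\epsilon\sigma_k\le\theta_k\le C\left(\frac{D\epsilon\sigma_*^2}{\sigma_k}+\frac1{\nu\sigma_k}+E\nu^2\right). \tag{37}$$

The first and third terms on the right are $o(D\epsilon\sigma_k)$ by (35). So is the second, since (8) gives

$$\frac1{\nu\sigma_k}=\frac{a\nu(1+\nu\epsilon)}{\sigma_k}\le\frac\nu{\sigma_k}\,D(1+\sigma_k\epsilon).$$

Thus (37) is impossible, and the theorem follows. ∎

## V. COMPARISON OF THE REGIMES

Each of the seven terms in (24) determines the optimal error somewhere. Table 1 gives, for each term, a scaling under which it does so as $D\to0$.

**TABLE 1:** Regimes of the minimax error.

| Order of $\mathcal E$ | Law | Limiting effect | Example $(L,\epsilon,\kappa)$ |
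|---|---|---|---|
| $D^2$ | Tilting | Torque magnitude | $(\infty,D,1)$ |
| $D^{5/3}\epsilon^{2/3}$ | Tilting | Torque rate | $(\infty,1,1)$ |
| $L^4$ | Tilting | Torque magnitude | $(D,D^2,1)$ |
| $L^{5/2}\epsilon^{3/2}$ | Tilting | Torque rate | $(D,1,1)$ |
| $D^{1/2}\kappa$ | Coning | Friction limits the spin | $(\infty,D,D^2)$ |
| $D^{5/4}\epsilon^{3/2}\kappa^{1/4}$ | Coning | Lagging torque must keep the cone open against friction | $(\infty,1,D^2)$ |
| $D^2\epsilon^2$ | Coning | Thrust rate | $(\infty,1,D^4)$ |

*Corollary 1:* Under the hypotheses of Theorem 1, the following hold.

1) There is a smooth periodic $w$ satisfying Assumption 2 for which no admissible input achieves $\xi\to0$.
2) For a fixed vehicle, $\mathcal E$ is of order $\min\{D^{5/3},L^{5/2}\}$, with constants that also depend on $\epsilon$ and $\kappa$.
3) For each $K$ there is $c_K>0$, depending only on $K$ and the fixed data, such that every trajectory under the staircase with $\liminf\|\Omega\|\le K\nu$ has $\limsup\|\xi\|\ge c_KH$.

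*Proof:* For 1), mollify the staircase. This preserves Assumption 2. The change in $w$ is periodic with zero mean, so it has a periodic second primitive, which can be made smaller than $c\mathcal M/2$. By (5), the lower bound persists with half the constant. Statement 2) follows from (24). Statement 3) follows from Part 1 of the proof, which uses only $E=o(H)$. ∎

Taking $d=0$, the theorem also gives the best accuracy for following references with acceleration at most $D$ and jerk at most $L$. Knowing the whole reference in advance improves this worst-case accuracy by at most a constant factor.

The lower bound remains valid when parameter errors or torque disturbances are added to the uncertainty class, because the nominal vehicle is one member of that class. The upper bounds invert the attitude and rotor dynamics exactly and may require a long start-up. No robustness to model errors is claimed for these two controllers, and the constants have not been optimized.

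## VI. CONCLUSION

For an axisymmetric quadrotor satisfying Assumptions 1–3 and subject to sufficiently small force disturbances, the optimal steady-state position error has been determined up to constant factors. The estimate is uniform in the disturbance size, disturbance rate, rotor lag, and rotational friction. The error is positive, and its order is attained either by tilting or by steady coning with modulated thrust. Asymmetric airframes, sharp constants, and controllers that attain the same order under torque disturbances are left for future work.
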